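# Subpath precedence inequalities for resource constrained shortest paths admit no compact linear formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subpath precedence inequalities form an exponentially large class of cutting planes for the resource constrained shortest path problem (RCSPP), and separating them is NP-hard. We ask whether a small linear program with auxiliary variables can keep every feasible path and imply all of them. The answer is negative, already for acyclic digraphs with non-negative integer weights encoded in binary. With one resource and $|E|$ arcs, $|E|^{\Omega(\log|E|)}$ constraints may be needed, and the same holds for the infeasible subpath inequalities of Horváth and Kis. With two resources, and the usual strengthening that tests both resources together, $2^{\Omega(|E|^{1/28})}$ constraints may be needed. In contrast, if the left-hand sides of the subpath precedence inequalities are multiplied by $1-\varepsilon$, then $m(|E|/\varepsilon)^{O(\log|E|)}$ constraints suffice for every acyclic instance with $m$ resources. No complexity assumption is used.

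*Keywords:* Resource constrained shortest path, Integer programming, Valid inequalities, Extended formulations, Non-negative rank

## 1. Introduction

An instance of the resource constrained shortest path problem (RCSPP) consists of a digraph $G=(V,E)$, two nodes $s$ and $t$, arc costs, and $m$ resources. Resource $r$ has integer arc weights $w^r_e$ and a limit $W^r$. An $s-t$ path $P$ is *feasible* if

$$\sum_{e\in P}w^r_e\le W^r,\qquad r=1,\dots,m, \tag{1}$$

and the task is to find a cheapest feasible path. The *RCSPP polytope* is the convex hull of the incidence vectors of the feasible paths. All digraphs in this paper are acyclic.

Branch-and-Cut methods start from the flow conservation equations and the resource constraints, and add valid inequalities. Garcia [9] introduced the subpath precedence inequalities, one for each subpath that consumes too much of a resource. Horváth and Kis [12] added the infeasible subpath inequalities, found both classes useful in computations, and proved that both are NP-hard to separate.

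Hardness of separation leaves another option open. One might add polynomially many variables and constraints to the model, once, so that the whole class is implied. The new model may be stronger than the class, so this would not contradict NP-hardness. Something close to it happens for the knapsack problem. Cover inequalities are NP-hard to separate [15], yet they are implied by a formulation of quasi-polynomial size; see Bazzi et al. [1] and Fiorini et al. [8]. The RCSPP polytope itself has no compact formulation, since knapsack polytopes have none [18, 22]. That fact says nothing about its relaxations. To our knowledge, the question has not been studied for subpath inequalities.

*Our results.* We prove the following.

- With one resource, a linear program that keeps all feasible paths and implies all subpath precedence inequalities, or all infeasible subpath inequalities, may need $|E|^{\Omega(\log|E|)}$ constraints (Proposition 8). Polynomial size is impossible even if $W\le|E|^{k}$, where $k$ tends to infinity arbitrarily slowly.
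- With two resources, implying the subpath precedence inequalities strengthened as in [12] may need $2^{\Omega(|E|^{1/28})}$ constraints (Proposition 6).
- With any number $m$ of resources, these strengthened inequalities can be implied up to a factor $1-\varepsilon$ by $m(|E|/\varepsilon)^{O(\log|E|)}$ constraints (Proposition 9).

The lower bounds allow arbitrary real coefficients, which may depend in any way on the graph and the resources, but not on the costs. We do not know whether the bound for one resource is tight.

The two standard counting methods give only polynomial bounds on our instances (Section 2.2). We show instead that a small formulation would write the all-ones matrix as a short sum of very special matrices of rank one. We then rule out such a sum by linear algebra.

*Structure of the paper.* Section 2 recalls the inequalities and the results we use. Section 3 develops two tools, and Section 4 proves the lower bounds. Section 5 treats the weakened inequalities, and Section 6 concludes.

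*Notation.* We write $[n]=\{1,\dots,n\}$ and $x(F)=\sum_{e\in F}x_e$. The least $w^r$-weight of an $i-j$ path is $\sigma^r_{ij}$. For an integer $q$, let $\Sigma=\{0,\dots,q-1\}$. The expression $[a=b]$ is 1 if $a=b$ and 0 otherwise. A *rectangle* in a matrix is the product of a set of rows and a set of columns.

## 2. Preliminaries and related work

### 2.1. Subpath inequalities

Let $\pi$ be a path with nodes $i_1,\dots,i_p$ and arcs $e_1,\dots,e_{p-1}$, and with no inner node equal to $s$ or $t$. It is *infeasible for resource $r$* if $\sigma^r_{s,i_1}+w^r(\pi)+\sigma^r_{i_p,t}>W^r$. An *exit* of $\pi$ is an arc $e\ne e_k$ leaving a node $i_k$ with $2\le k\le p-1$. It is *admissible for $r$* if

$$\sigma^r_{s,i_1}+\sum_{j<k}w^r_{e_j}+w^r_e+\sigma^r_{head(e),t}\le W^r. \tag{2}$$

Let $F_{\pi,r}$ be the set of these exits. For $\pi$ infeasible for $r$, the *subpath precedence inequality* [9] is

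$$x_{e_1}\le x(F_{\pi,r}). \tag{3}$$

The original definition also discards exits with head in $\{i_1,\dots,i_{k-1},i_{k+1}\}$. A simple acyclic digraph has none.

The *infeasible subpath inequality* [12] is

$$x_{e_1}+x_{e_{p-1}}-1\le x(\tilde F_{\pi,r}). \tag{4}$$

Here $\tilde F_{\pi,r}$ consists of the exits at $i_2,\dots,i_{p-2}$ that satisfy (2) with its last term replaced by $\sigma^r_{head(e),i_{p-1}}+w^r_{e_{p-1}}+\sigma^r_{i_p,t}$.

Finally, let $F_\pi=\bigcap_rF_{\pi,r}$. If $\pi$ is infeasible for some resource, then the *joint inequality*

$$x_{e_1}\le x(F_\pi) \tag{5}$$

is valid. Indeed, a feasible path through $e_1$ must leave $\pi$, and its first exit is admissible for every resource. For $m=1$, (5) is (3). For $\pi$ infeasible for all resources, (5) follows from the strengthened inequality of [12, Proposition 3].

### 2.2. Formulations and non-negative rank

A *formulation* for a class of valid inequalities is a linear system in $x$ and auxiliary variables. Its projection to $x$ must contain the RCSPP polytope and satisfy the whole class. Its *size* is the number of its inequalities; equations are not counted.

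The *slack matrix* of the class has a row for each inequality and a column for each feasible path. An entry is the slack of the inequality at the path. The *non-negative rank* of a matrix is the least $\rho$ for which it can be written as $\sum_{\nu=1}^\rho\alpha_\nu\beta_\nu^T$ with non-negative vectors $\alpha_\nu,\beta_\nu$.

**Proposition 1** (Yannakakis [21], Braun et al. [3]). *If the slack matrix has non-negative rank $\rho$, then the least size of a formulation is $\rho$ or $\rho-1$.*

For lower bounds it suffices to consider a submatrix. In ours, all subpaths and all feasible paths start with the same arc, so the entries are

$$S(\pi,P)=|F_\pi\cap P|-1. \tag{6}$$

Matrices of this kind were linked to monotone complexity by Hrubeš [13] and by Göös et al. [10].

The usual lower bound methods do not help with (6). Its support is covered by $|E|^2$ rectangles, one for each pair of arcs. Moreover, $S(\pi,P)$ counts the arcs $e\in F_\pi\cap P$ such that $\pi$ and $P$ reach $tail(e)$ along different prefixes. Colour all prefixes red or blue at random. For each $e$, take the rectangle in which $e\in F_\pi\cap P$, the prefix of $\pi$ is red, and that of $P$ is blue. Then $S$ is four times the expected sum of these rectangles. Hence the hyperplane separation bound used by Rothvoss [20] is at most $4|E|$.

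### 2.3. Pebbling

In the *reversible pebble game* on an acyclic digraph, one starts with no pebbles. A move places or removes a pebble on a vertex all of whose predecessors carry pebbles. In the *ordinary* game, pebbles may also be removed freely. The *pyramid* of height $h$ has vertices $(i,j)$ with $i,j\ge0$ and $i+j\le h-1$. For $i+j<h-1$, the predecessors of $(i,j)$ are $(i+1,j)$ and $(i,j+1)$.

**Proposition 2.**

*(a) (Li and Vitányi [16], Chung et al. [4]) In the reversible game on the path $1\to2\to\cdots$, vertex $2^D$ cannot be pebbled with at most $D$ pebbles present at any time.*

*(b) (Cook [5]) In the ordinary game, pebbling the apex $(0,0)$ of the pyramid of height $h$ needs at least $h$ pebbles.*

## 3. Tools for the lower bounds

### 3.1. Register networks

We use the digits of a resource as memory, as in the classical reductions to the subset sum problem.

A *register network* begins with one arc out of $s$ and ends with one arc $(t',t)$, both of weight 0. Between them is a sequence of *stages*, each joining one layer of nodes to the next. There are $R$ registers, initially 0, and a capacity $C$. Stages are of two kinds.

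- In a *choice stage*, an arc may add a non-negative integer to one register that is read later. Every node has an outgoing arc that adds nothing, and no path adds more than $C$ to a register.
- In the *reading stage* of a register, every node has $C+1$ outgoing arcs, labelled $0,\dots,C$. Each register is read once, in the order $1,\dots,R$.

The last stage is a choice stage in which each node has two arcs to $t'$, called *accept* and *reject*.

Put $u_i=(C+1)^{R-i+1}$ and $W=C\sum_iu_i$. Adding $c$ to register $i$ has weight $cu_i$. The arc with label $h$ in the reading stage of register $i$ has weight $(C-h)u_i$. Reject arcs have weight 1, and all other arcs have weight 0.

Suppose that each register is written in exactly one stage, where every node offers all amounts $0,\dots,C$. Then we may add a *mirror resource* with the same limit $W$. Its weights are $(C-c)u_i$ for writing $c$, $hu_i$ for label $h$, 1 for reject arcs, and 0 otherwise.

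An $s-t$ path is *honest* if its label in each reading stage equals the content of the register. For each resource, an honest accepting path has weight $W$ and an honest rejecting path has weight $W+1$.

**Proposition 3.** *Let $\pi$ be an honest rejecting path and $P$ an honest accepting path. Let $e\in P$ be an exit of $\pi$.*

*(a) If $e$ lies in a choice stage, then $e\in F_\pi$.*

*(b) Suppose $e$ lies in a reading stage. With one resource, $e\in F_\pi$ if and only if its label exceeds the label of $\pi$ in that stage. With the mirror resource present, $e\notin F_\pi$.*

*Proof.* For each resource, every node other than $t$ has an outgoing arc of weight 0. Hence both $\sigma$-terms in (2) vanish.

In case (a), each register already read contributes exactly $Cu_i$ to (2), and each other register at most $Cu_i$. Also, $e$ is not a reject arc. So (2) holds.

In case (b), let register $i$ have content $h_i$ on $\pi$, and let $e$ have label $h$. For the first resource the left-hand side of (2) is

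$$C\sum_{j\le i}u_j+(h_i-h)u_i+\mu,\qquad\text{where } 0\le\mu\le C\sum_{j>i}u_j<u_i.$$

This is at most $W$ if $h>h_i$, and greater than $W$ if $h<h_i$. For the mirror resource the two cases are exchanged. □

**Example 1.** Let $R=C=1$, so $W=2$. Writing 1 and then taking label 0 has weight 4, so that exit is inadmissible. Writing 0 and then taking label 1 has weight 0, so that exit is admissible. Thus one resource excludes a wrong label on one side only.

We make the network simple by subdividing each arc of each stage, with its weight on the first half. This does not change (6).

For an honest rejecting path $\pi$ and one resource, $\tilde F_{\pi,1}=F_\pi$. Also, every $s-t$ path uses the last arc of $\pi$. Hence (3) and (4) have the same slacks on the honest accepting paths.

### 3.2. A rank argument

Consider *gates* $1,\dots,n+1$. Gate $g$ has a set $pred(g)\subseteq[g-1]$ of at most two predecessors, and $pred(n+1)=\{n\}$. Rows are vectors $a\in\Sigma^n$ and columns are vectors $b\in\Sigma^n$. We extend them by $a_{n+1}=\text{reject}$ and $b_{n+1}=\text{accept}$.

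Gate $g$ is *critical* for $(a,b)$ if $a_g\ne b_g$ and $a_j=b_j$ for all $j\in pred(g)$. The first gate at which $a$ and $b$ differ is always critical. Let $M(a,b)$ be the number of critical gates minus one.

The proof below uses Razborov's rank measure [19]. Its test matrix follows the lifting theorem of Pitassi and Robere [17], in the version for the equality function due to de Rezende et al. [6]. The functional built from reversible pebbling also comes from [6]. We give the argument in full because we need it to survive the deletion of rows.

**Proposition 4.** *Let $\gamma\ge1$ be an integer, $D=12\gamma+2$, $n\ge4$ and $q\ge n^2$. Suppose that gate $n$ cannot be pebbled reversibly with $D$ pebbles. Let $A\subseteq\Sigma^n$ with $|A|\ge\frac34q^n$, and let $M=\sum_{\nu=1}^\rho\alpha_\nu\beta_\nu^T$ on $A\times\Sigma^n$.*

*Suppose that for every $\nu$ and every $a\in A$ with $\alpha_\nu(a)\ne0$ there is a set $\Gamma_\nu(a)$ of at most $\gamma$ gates that contains a critical gate of $(a,b)$ whenever $\beta_\nu(b)\ne0$. Then $\rho+1\ge q^\gamma/4$.*

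*Proof.* Call a rectangle *pure* if one gate is critical for all its pairs.

We first decompose the all-ones matrix. The matrix $M+1$ is a sum of at most $(n+1)q^3\le q^{5\gamma}$ indicator matrices of pure rectangles. They are indexed by $g$ and the values of $a$ on $pred(g)\cup\{g\}$.

For term $\nu$, group the rows of its support by $\Gamma_\nu(a)$ and by the values of $a$ on these gates and their predecessors. For each group, split the columns of the support by the first critical gate in $\Gamma_\nu(a)$. This partitions the support into at most $\gamma(n+2)^\gamma q^{3\gamma}\le q^{5\gamma}$ pure rectangles.

Now subtract $M$ from $M+1$. The all-ones matrix on $A\times\Sigma^n$ becomes a sum of at most $(\rho+1)q^{5\gamma}$ matrices of rank one, each supported on a pure rectangle.

Next we define the test matrix. Let $\mathcal L$ be the following linear functional on multilinear polynomials of degree at most $D$ in $y_1,\dots,y_n$. It maps $\prod_{j\in T}y_j$ to 1 if the pebble configuration $T$ is reversibly reachable with $D$ pebbles, and to 0 otherwise. Put $\lambda_U=\mathcal L\big(\prod_{j\in U}(y_j-1)\big)$ for $|U|\le D$, and $\lambda_U=0$ for larger $U$. Define

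$$\Psi(a,b)=\sum_{U\subseteq[n]}\lambda_U\prod_{j\in[n]\setminus U}[a_j=b_j].$$

The summand for $U$ is $\lambda_U$ times a Kronecker product, with all-ones factors at $U$ and identity factors elsewhere. Since $\lambda_\emptyset=1$, $\Psi$ fixes every Kronecker product of $n$ zero-sum vectors. Its rank is therefore at least $(q-1)^n\ge\frac34q^n$. On the rows in $A$ its rank is at least $q^n/2$.

Consider a pure rectangle with critical gate $g\le n$. The summands with $g\notin U$ vanish on it, and the factors at $pred(g)$ equal 1. Collect the summands by $X=U\setminus(pred(g)\cup\{g\})$. For $|X|\le D-3$, the resulting coefficient is

$$\sum_{T\subseteq pred(g)}\lambda_{X\cup T\cup\{g\}}=\mathcal L\Big((y_g-1)\prod_{j\in pred(g)}y_j\prod_{j\in X}(y_j-1)\Big)=0.$$

The last equality holds because, for each $X'\subseteq X$, the configurations $X'\cup pred(g)$ and $X'\cup pred(g)\cup\{g\}$ differ by a legal move.

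For $g=n+1$, collect by $X=U\setminus\{n\}$. For $|X|\le D-3$ the coefficient is $\mathcal L\big(y_n\prod_{j\in X}(y_j-1)\big)$. This is 0, since gate $n$ is never pebbled.

The matrix belonging to $X$ has rank at most $q^{n-|X|}$. Hence on any pure rectangle $\Psi$ has rank at most

$$\sum_{k\ge12\gamma}n^kq^{n-k}\le2q^n(n/q)^{12\gamma}\le2q^{n-6\gamma}.$$

Finally, multiply the decomposition of the all-ones matrix entrywise by $\Psi$. Entrywise multiplication by a matrix of rank one only rescales rows and columns. Thus $q^n/2\le(\rho+1)q^{5\gamma}\cdot2q^{n-6\gamma}$, as claimed. □

## 4. Lower bounds on the size of formulations

It remains to build networks in which every short non-negative decomposition of (6) meets the hypothesis of Proposition 4. Both proofs use the elementary dichotomy behind the sunflower lemma [7]. A family either has many members that differ from one another everywhere, or all its members are caught by a few coordinate values.

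### 4.1. Two resources

Fix an integer $\tau\ge1$, and put $\gamma=14\tau^2$, $D=12\gamma+2$ and $L=2D+2$. The gates $1,\dots,n$ are the pairs $(k,j)$ with $1\le j\le k\le L$, in lexicographic order. We call $k$ the *level* and $j$ the *position*. The predecessors of $(k,j)\ne(1,1)$ are the preceding gate and, if $j<k$, the gate $(k-1,j)$.

The gates $(L-i,D+1-j)$ with $i,j\ge0$ and $i+j\le D$ carry a pyramid of height $D+1$. A pebbling that reaches gate $n$ visits every gate, and it induces an ordinary pebbling of this pyramid. By Proposition 2(b), gate $n$ cannot be pebbled with $D$ pebbles.

**Proposition 5.** *To each $\Lambda\subseteq[n]$ with $|\Lambda|\le\tau$ one can assign a set $I(\Lambda)$, increasing in $\Lambda$, with $\Lambda\subseteq I(\Lambda)\subseteq[n]$ and $|I(\Lambda)|\le13\tau^2$. It has the property that at most one gate of $[n]\setminus I(\Lambda)$ has all its predecessors in $I(\Lambda)$.*

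*Proof.* Start from the gates of $\Lambda$ with level greater than $\tau+1$. Repeatedly add any gate of $\{2,\dots,n\}$ whose predecessors are all present, and call the result $Z$. Let $\kappa\ge\tau+1$ be least such that $Z$ misses level $\kappa+1$. Let $I(\Lambda)$ consist of $Z$ and all gates of level at most $\kappa$.

Both $Z$ and $\kappa$ increase with $\Lambda$. In level $\kappa+1$, only the first gate can have all its predecessors in $I(\Lambda)$. A gate of a later level with this property has all its predecessors in $Z$, so it belongs to $Z$.

To bound the size, let $K$ be the set of levels of the starting gates. Let $Y$ be the union of $K$ and the set of their positions. Let $c\le\tau+1$ be the least positive integer outside $Y$. Consider the set of gates

$$Z'=\{(k,j):k\in K,\ j\in Y\}\cup\{(k+1,j):k\in K,\ j<c\}.$$

It contains the starting gates, its levels exceed $\tau+1$, and its positions lie in $Y$. We claim that it contains any gate $(k,j)\ne(1,1)$ whose predecessors lie in $Z'$.

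If $j<k$, then $(k-1,j)\in Z'$ gives $j\in Y$. Since $K\subseteq Y$, this settles the case $k\in K$. Now let $k\notin K$.

- If $j>1$, then $(k,j-1)$ lies in the second part of $Z'$. So $k-1\in K$ and $j\le c<k$. As $j\in Y$, we get $j<c$.
- If $j=1$, then $(k-1,k-1)\in Z'$ has position greater than $c$. So $k-1\in K$, and $1\in Y$ gives $1<c$.

This proves the claim, and so $Z\subseteq Z'$. The set $Z'$ has at most $3\tau^2$ gates and meets at most $2\tau$ levels. Hence $\kappa\le3\tau+1$ and $|I(\Lambda)|\le(3\tau+1)(3\tau+2)/2+3\tau^2\le13\tau^2$. □

**Proposition 6.** *For every $\tau\ge1$ there is a simple acyclic instance with two resources, $O(\tau^{28})$ arcs, and non-negative weights of $O(|E|)$ bits, for which every formulation for (5) has size at least $2^{\tau-2}-1$. This holds even if (5) is required only for subpaths that are infeasible for both resources.*

*Proof.* Let $q=2n^2$ and $C=q-1$. We build a register network with a mirror resource, and with one register for each gate of level less than $L$.

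The gates are processed in order. Before gate $g=(k,j)$, the current node records $a_{g-1}$, or nothing if $g=1$. If $j<k$, a reading stage reads the register of $(k-1,j)$, and the next node also records the label. Then a choice stage selects $a_g\in\Sigma$ and, if $k<L$, writes it to the register of $g$. The last stage starts from the nodes recording $a_n$.

There are $O(nq^3)=O(\tau^{28})$ arcs, and the weights are at most $q^{n+1}$. Honest rejecting paths correspond to the rows $a\in\Sigma^n$, and honest accepting paths to the columns $b\in\Sigma^n$. Two such paths enter the choice stage of $g$ at the same node exactly when they agree on $pred(g)$. By Proposition 3, the matrix (6) equals $M$.

Suppose that $M=\sum_{\nu=1}^\rho\alpha_\nu\beta_\nu^T$ with non-negative vectors and $\rho\le2^{\tau-2}$. Fix $\nu$, and let $A_\nu$ be the support of $\alpha_\nu$.

A *cell of depth $k$* is given by a set $\Lambda$ of $k$ gates, and consists of all rows with prescribed values on $I(\Lambda)$. The cells of depth 0 partition $\Sigma^n$. A cell of depth less than $\tau$ is *rich* if it contains $n+1$ rows of $A_\nu$, any two of which differ at every gate of $[n]\setminus I(\Lambda)$.

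If such a cell is not rich, take a maximal family of this kind; it has at most $n$ members. Every row of $A_\nu$ in the cell agrees with a member at some gate $g\notin I(\Lambda)$. So these rows are covered by at most $n^2$ subsets, each a $1/q$ fraction of the cell. Each subset is a disjoint union of cells for a set $\Lambda\cup\{g\}$.

Repeat this covering $\tau$ times. It follows that all but $(n^2/q)^\tau q^n=2^{-\tau}q^n$ rows of $A_\nu$ lie in rich cells. Delete the exceptional rows for all $\nu$. The remaining set $A$ has at least $\frac34q^n$ rows.

Let $a\in A\cap A_\nu$ lie in a rich cell for $\Lambda$. Put $\Gamma_\nu(a)=I(\Lambda)\cup\{n+1\}$, a set of at most $\gamma$ gates, and let $\beta_\nu(b)>0$. At each gate outside $I(\Lambda)$, the column $b$ agrees with at most one of the $n+1$ rows witnessing richness. So one of them, say $a'$, differs from $b$ at all these gates.

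By non-negativity, $M(a',b)\ge\alpha_\nu(a')\beta_\nu(b)>0$. Thus $(a',b)$ has two critical gates, and their predecessors must lie in $I(\Lambda)$. By Proposition 5, one of the two gates is in $\Gamma_\nu(a)$. Since $a$ and $a'$ agree on $I(\Lambda)$, that gate is critical for $(a,b)$ as well.

Proposition 4 now gives $\rho+1\ge q^\gamma/4$, a contradiction. Proposition 1 completes the proof. □

### 4.2. A single resource

With one resource, half of the wrong labels are admissible, and the previous network no longer yields $M$. We take the gates to form a path, $pred(g)=\{g-1\}$ for $g>1$. Finding a critical gate is then essentially the fork game of Grigni and Sipser [11]. In front of this game we place a long *key*, which can hide almost all critical gates.

Fix $\tau\ge1$ and $q\ge2^{70\tau}$, and put

$$n=2^{12\tau+2},\qquad R=(n+1)\tau,\qquad N=2^\tau R,\qquad C=Nq.$$

Then $R\le2^{15\tau}$ and $N\le2^{16\tau}$, so $q\ge25N^4\ge n^2$. The network has two parts.

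The first part has $N$ choice stages. Stage $j$ selects $(d_j,c_j)\in\Sigma^2$ and adds $c_j$ to the register $i\equiv j\pmod R$. The next node records only $d_j$, except that stage $N$ ends in a single node. The sequence $\omega=((d_j,c_j))_{j\in[N]}$ is the key. Register $i$ then contains $h_i=\sum_{j\equiv i}c_j$. We set $d_0=h_0=0$.

The second part has a block for each $g\in[n+1]$. Block $g$ reads the registers $(g-1)\tau+1,\dots,g\tau$ and then has a choice stage selecting $a_g$. For $g=n+1$ this is the last stage of the network. Each node of the second part records the most recent symbol $a_g$ and the most recent label, both initially 0.

Consider the honest rejecting path $(\omega',a)$ and the honest accepting path $(\omega,b)$. Primes will refer to $\omega'$, and $a_0=b_0=0$. By Proposition 3, $F_\pi\cap P$ has exactly one arc for each of the following:

1. an index $j\in[N]$ with $d'_{j-1}=d_{j-1}$ and $(d'_j,c'_j)\ne(d_j,c_j)$;
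2. a register $i$, read in block $g$, with $a_{g-1}=b_{g-1}$, $h'_{i-1}=h_{i-1}$ and $h'_i<h_i$;
3. a critical gate $g$ of $(a,b)$ with $h'_{g\tau}=h_{g\tau}$.

Call the pair $(\omega',\omega)$ *good* if three conditions hold:

- there is exactly one index of type 1;
- no $i$ satisfies both $h'_{i-1}=h_{i-1}$ and $h'_i<h_i$;
- $h'_{g\tau}=h_{g\tau}$ holds for at most $\tau$ gates $g$.

**Proposition 7.** *A set $\mathcal K$ of keys that contains no good pair comprises at most a $q^{-\tau/2}$ fraction of all keys.*

*Proof.* A *cell of depth $k$* is now given by an interval $J\subseteq[N]$ and a set $I$ with $0\in I\subseteq\{0,\dots,R\}$. We require that $|J|+1\ge2^{\tau-k}R$, and that $I$ be covered by $k+1$ intervals of at most $k+1$ integers each. The cell consists of all keys with prescribed $(d_j,c_j)$ for $j\notin J$ and prescribed $h_i$ for $i\in I$.

The set of all keys is a cell of depth 0. We show that for a non-empty cell $\Omega$ of depth $k<\tau$, the set $\mathcal K\cap\Omega$ is covered by cells of depth $k+1$ of total size at most $(5N^2/q)|\Omega|$. Since $5N^2/q\le q^{-1/2}$, applying this $\tau$ times proves the statement.

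Let $I^+=\{i\in[R]\setminus I:i-1\in I\}$. This set is non-empty, because $0\in I$ and $|I|\le\tau^2\le R$. The *free coordinates* are the $d_j$ with $j\in J$ and the $h_i$ with $i\in[R]\setminus(I\cup I^+)$. There are at most $2N$ of them.

Split $\Omega$ into *classes* according to the vector $(h_i)_{i\in I^+}$. A class is *rich* if it contains $2N+1$ keys of $\mathcal K$, any two of which differ in every free coordinate.

We claim that the vector of one rich class cannot exceed that of another in every component. Otherwise, take $\omega\in\mathcal K$ in the lower class. Among the $2N+1$ keys of the upper class, one key $\omega'$ differs from $\omega$ in every free coordinate. We check that $(\omega',\omega)$ is good.

- The keys coincide outside $J$, and $d'_j\ne d_j$ throughout $J$. So $\min J$ is the only index of type 1.
- We have $h'_i=h_i$ exactly for $i\in I$, and $h'_i>h_i$ on $I^+$. This gives the second condition.
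- The set $I$ is covered by $\tau$ intervals of at most $\tau$ integers, so it contains at most $\tau$ multiples of $\tau$.

This contradicts the assumption on $\mathcal K$ and proves the claim.

Since $|J|\ge R$, we can select for each $i\in[R]\setminus I$ one index $j\in J$ with $j\equiv i\pmod R$. Draw a uniform key from $\Omega$, and condition on all $c_j$ except the selected ones. Then the $h_i$ with $i\notin I$ and the $d_j$ with $j\in J$ are independent, and each is uniform on $q$ consecutive integers.

The resulting box of vectors $(h_i)_{i\in I^+}$ splits into at most $|I^+|q^{|I^+|-1}$ lines of direction $(1,\dots,1)$. By the claim, each line contains at most one vector of a rich class. So the rich classes make up at most an $R/q$ fraction of $\Omega$.

In any other class, take a maximal family of keys of $\mathcal K$ that pairwise differ in all free coordinates. It has at most $2N$ members. Hence the keys of $\mathcal K$ in this class are covered by at most $4N^2$ subsets, each obtained by prescribing one free coordinate. Each subset is a $1/q$ fraction of the class.

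The rich classes and these subsets have total size at most $(R+4N^2)|\Omega|/q\le(5N^2/q)|\Omega|$. It remains to see that they split into cells of depth $k+1$.

The new set $I$ is $I\cup I^+$, with one more index if a free $h_i$ was prescribed. It is covered by $k+2$ intervals of at most $k+2$ integers. If a free $d_j$ was prescribed, replace $J$ by the longer interval $J'$ of $J\setminus\{j\}$, and split the subset by the values outside $J'$. As $|J'|+1\ge(|J|+1)/2$, the parts are cells of depth $k+1$. □

**Proposition 8.** *For all integers $\tau\ge1$ and $q\ge2^{70\tau}$ there is a simple acyclic instance with one resource, non-negative weights, $q^3\le|E|\le q^4$ and $W\le q^{2^{17\tau}}$, such that every formulation for (3), and every formulation for (4), has size at least $q^{\tau/2}/4-1$.*

*Proof.* After subdivision, the network above has at least $q^3$ and at most $20N^3q^3\le q^4$ arcs. Also $W<(C+1)^{R+1}\le q^{2^{17\tau}}$.

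Suppose that (6), restricted to honest paths, equals $\sum_{\nu=1}^\rho\alpha_\nu\beta_\nu^T$ with non-negative vectors and $\rho<q^{\tau/2}/4$. Call a key $\omega$ *exceptional for $(\nu,a)$* if $\alpha_\nu(\omega,a)>0$, but there is no $\omega'$ such that $\alpha_\nu(\omega',a)>0$ and $(\omega',\omega)$ is good.

The keys exceptional for $(\nu,a)$ contain no good pair. By Proposition 7, a uniform $(\omega,a)$ is exceptional for some $\nu$ with probability less than $1/4$. So we can fix a key $\omega$ and a set $A$ of at least $\frac34q^n$ vectors $a$ for which no exception occurs.

On the rows $(\omega,a)$ and the columns $(\omega,b)$, only arcs of type 3 occur. The slack there is therefore $M(a,b)$.

Let $a\in A$ with $\alpha_\nu(\omega,a)>0$. Choose $\omega'$ such that $\alpha_\nu(\omega',a)>0$ and $(\omega',\omega)$ is good. Put $\Gamma_\nu(a)=\{g:h'_{g\tau}=h_{g\tau}\}$, a set of at most $\tau$ gates.

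If $\beta_\nu(\omega,b)>0$, then the slack in row $(\omega',a)$ and column $(\omega,b)$ is positive. That pair has one arc of type 1 and none of type 2, so it has an arc of type 3. In other words, $\Gamma_\nu(a)$ contains a critical gate of $(a,b)$.

By Proposition 2(a), Proposition 4 applies with $\gamma=\tau$. It gives $\rho+1\ge q^\tau/4$, a contradiction. Now apply Proposition 1, recalling that (3) and (4) have the same slacks on this submatrix. □

For $q=2^{70\tau}$ the bound is $|E|^{\Omega(\log|E|)}$, and the weights have $O(|E|)$ bits.

For fixed $\tau$ and growing $q$, the bound is at least $|E|^{\tau/8}/4-1$, while $W\le|E|^{2^{17\tau}}$. Thus limits $W\le|E|^k$ can force size $|E|^{\Omega(\log k)}$, and no polynomial bound holds if $k\to\infty$. Growth of $k$ is necessary. For non-negative weights, flows in the network of pairs (node, consumption so far) describe the RCSPP polytope with at most $|E|(W+1)$ inequalities.

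Reversing all arcs gives the same bounds for the reverse versions of (3) and (4) considered in [12].

## 5. Weakened inequalities

The exponential bound disappears if a small relative violation is tolerated.

We use two known facts. A threshold function of $k$ binary variables with non-negative weights has a monotone formula of size $k^{O(\log k)}$, by Beimel and Weinreb [2]. A formula of size $z$ separating two sets of binary vectors partitions their product into at most $z$ rectangles, on each of which a fixed coordinate differs, by Karchmer and Wigderson [14]. Bazzi et al. [1] combine these facts for cover inequalities. Here the differing coordinate need not be an admissible exit, so we use it only to certify that two hash values rarely agree.

**Proposition 9.** *For every acyclic instance with $m$ resources and every $0<\varepsilon<1$, the inequalities*

$$(1-\varepsilon)x_{e_1}\le x(F_\pi),\qquad\pi\text{ infeasible for some resource},$$

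*have a formulation of size $m(|E|/\varepsilon)^{O(\log|E|)}$.*

*Proof.* We may assume that $|E|\ge2$ and that no node is isolated. By Proposition 1, it suffices to bound the non-negative rank of the slack matrix. We treat each first arc $e_1$ separately, losing a factor $|E|$. On the columns $P\not\ni e_1$ the slack is $|F_\pi\cap P|$, which has non-negative rank at most $|E|$. So let $e_1\in P$.

Put $\ell=\lceil\log_2|E|\rceil$ and $\delta=\varepsilon/(|E|+|V|)$. Choose a prime $q$ between $\ell/\delta$ and $2\ell/\delta$. Assign distinct points of $\{0,1\}^\ell$ to the arcs. For a set of arcs $Q$, let $f_Q$ be the multilinear polynomial over $\mathbb F_q$ that is 1 at the points of $Q$ and 0 on the rest of $\{0,1\}^\ell$. It is additive over disjoint unions.

For a node $v\in\{i_2,\dots,i_p\}$ on $P$, let $\pi_v$ and $P_v$ be the portions of $\pi$ and $P$ from $i_1$ to $v$. Call $v$ *matched at* $z\in\mathbb F_q^\ell$ if $f_{\pi_v}(z)=f_{P_v}(z)$. The node $i_2$ is matched. If an arc after $e_1$ is common to $\pi$ and $P$, then both its ends are matched or neither is.

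So the matched nodes form maximal stretches along common arcs. Let $\xi_z$ count the stretches at whose end $P$ takes an arc of $F_\pi$. Let $\eta_z$ count the others; they end at $i_p$, or with an exit outside $F_\pi$. With averages taken over $z$, the slack is

$$|F_\pi\cap P|-1+\varepsilon=\operatorname{avg}(\xi_z+\eta_z-1)+\operatorname{avg}(|F_\pi\cap P|-\xi_z)+(\varepsilon-\operatorname{avg}\eta_z). \tag{7}$$

The number $\xi_z+\eta_z-1$ counts the matched nodes that $\pi$ and $P$ enter on different arcs. The number $|F_\pi\cap P|-\xi_z$ counts the arcs of $F_\pi\cap P$ with unmatched tail. Each is a sum of at most $|E|q$ rectangles, indexed by an arc of $P$ and a value in $\mathbb F_q$. So the first two terms of (7) have non-negative rank at most $2|E|q^{\ell+1}$ together.

For the last term, define $|E|+|V|$ rectangles $\mathcal R$, each with an associated node $v$.

- For an arc $e$, take the pairs in which $e\in P$ and $e$ is an exit of $\pi$ outside $F_\pi$. Let $v=tail(e)$.
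- For a node $v$, take the pairs in which $i_p=v$ and $v$ lies on $P$.

Let $\phi_v$ be the fraction of points $z$ at which $v$ is matched. Then

$$\varepsilon-\operatorname{avg}\eta_z=\sum_{\mathcal R}\big(\delta(1-1_{\mathcal R})+1_{\mathcal R}(\delta-\phi_v)\big).$$

The complement of a rectangle is a disjoint union of two rectangles. So it remains to treat $\delta-\phi_v$ on one $\mathcal R$.

Group the rows of $\mathcal R$ by a resource $r$ for which the exit is inadmissible, or for which $\pi$ is infeasible, respectively. Since $P$ is feasible, each group has a threshold $\theta$ with $w^r(\pi_v)>\theta\ge w^r(P_v)$ for all its pairs. Complement the variables of negative weight and apply the two facts above. This partitions $\mathcal R$ into $m|E|^{O(\log|E|)}$ rectangles. On each of them, $f_{\pi_v}$ and $f_{P_v}$ differ at a fixed point $z^0\in\{0,1\}^\ell$.

Fix one of these rectangles. Let $\Delta(z)$ be 1 if the two polynomials differ at $z$, and 0 otherwise. Let $A_j$ be the average of $\Delta$ over the points that agree with $z^0$ after coordinate $j$. Then $A_0=1$ and $A_\ell=1-\phi_v$.

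Both polynomials are affine on each axis-parallel line. Hence, for a point $z$ on such a line,

$$(\text{average of }\Delta\text{ on the line})-(1-1/q)\Delta(z)\ge0.$$

As a matrix, this expression has at most $q^2$ distinct rows, so its non-negative rank is at most $q^2$. The difference $A_j-(1-1/q)A_{j-1}$ is an average of $q^{j-1}$ such expressions. Finally,

$$\delta-\phi_v=\sum_{j=1}^\ell(1-1/q)^{\ell-j}\big(A_j-(1-1/q)A_{j-1}\big)+\big((1-1/q)^\ell-1+\delta\big).$$

The last constant is non-negative because $q\ge\ell/\delta$. So $\delta-\phi_v$ has non-negative rank at most $\ell q^{\ell+1}+1$ on this rectangle. Since $q^\ell=(|E|/\varepsilon)^{O(\log|E|)}$, summing all contributions gives the bound. □

## 6. Conclusions

In the worst case, neither the subpath precedence inequalities nor the infeasible subpath inequalities can be replaced by a cost-independent linear program of polynomial size. This holds already for one resource on an acyclic digraph. For the joint inequalities with two resources, the required size is exponential in a power of the number of arcs. It drops to quasi-polynomial once any fixed relative violation is allowed.

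Two questions remain open. For one resource, our lower bound is quasi-polynomial, and we have no matching upper bound for the exact inequalities. We also do not know whether the weakened inequalities of Proposition 9 have formulations of polynomial size for fixed $\varepsilon$.
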